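# Multi-fidelity optimization with several knobs: the price of an unknown bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-fidelity optimization, a learner pays to reduce the bias of its evaluations. When a single knob controls the fidelity, Fiegel, Gabillon and Valko showed that the optimal simple regret can be reached, up to logarithms, without knowing the bias or the smoothness. We show that this fails as soon as there are two knobs, such as data size and training time, and we determine what replaces it. Where a tree search that knows how to set the knobs needs $N$ evaluations of cost $c$, a parameter-free, rank-based algorithm needs a budget $\tilde O(Nc+c^2)$. The exponent $2$ is optimal for every number $k\ge2$ of knobs. More generally, for every family of power-law problems, we give necessary and sufficient conditions on the regret exponents that one algorithm can attain. We do so for ordinal and for cardinal feedback, both uniformly and on each fixed instance. With cardinal feedback, the polynomial loss can be made to vanish asymptotically on every fixed instance. With ordinal feedback, it can recur forever.

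## 1 Introduction

A multi-fidelity optimizer spends a budget $\Lambda$ on approximations of a target function. The cheaper an approximation, the larger its bias, and the size of that bias is rarely known. Fiegel et al. (2020) showed that this ignorance is almost harmless. Their algorithm Kometo is told nothing about the bias or the smoothness and never evaluates the target. It still reaches the minimax regret $\tilde O(\Lambda^{-1/(d+1/\alpha)})$, where $d$ is the near-optimality dimension and the bias at cost $c$ is $O(c^{-\alpha})$.

That result relies on the fidelities forming a line. The learner knows which fidelity to buy at a given cost, and one expensive fidelity can judge the candidates found by all the cheaper ones. Applications often have several knobs whose costs multiply: data size and number of iterations (Kandasamy et al., 2017), model size and number of tokens (Hoffmann et al., 2022), or mesh widths in several directions. Not knowing the bias then also means not knowing which knob deserves the money. Two affordable fidelities may disagree while no affordable fidelity refines both.

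We ask whether knowledge of the bias can still be dispensed with, and we answer completely at the level of regret exponents.

**Related work.** We use the hierarchical smoothness model of Grill et al. (2015), which Sen et al. (2018, 2019) and Fiegel et al. (2020) brought to multi-fidelity optimization. The last of these is the closest work. All three have a scalar fidelity, as do de Montbrun and Gerchinovitz (2024), whose learner requests a known accuracy. Kandasamy et al. (2017) and Wu et al. (2019) allow several knobs, under a Gaussian process model of the relation between fidelities. Polynomial prices of adaptation are known for *cumulative* regret (Locatelli and Carpentier, 2018; Hadiji, 2019), and we follow Hadiji in describing all attainable rate functions. Our loss occurs for simple regret and without noise.

We borrow several tools:

- Our exploration step is SequOOL (Bartlett et al., 2019).
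- Comparing two anisotropic choices at their coordinatewise maximum comes from bandwidth selection (Kerkyacharian et al., 2001; Goldenshluger and Lepski, 2008). Our uniform rule for cardinal feedback is of that kind.
- Our rule for ordinal feedback extends the counting argument for kings in tournaments (Landau, 1953; Ajtai et al., 2016).
- Gaps between uniform and fixed-instance adaptation are known in estimation (Brown et al., 1997). Our fixed-instance algorithm is in the spirit of learning in the limit (Gold, 1967).

**Main contributions**

- We characterize the attainable rates for any number of knobs and any family of problem types, in four settings (Theorems 1 and 4). The only obstructions involve one type or a pair of types.
- We give Duelo, a rank-based algorithm with the guarantee $\tilde O(Nc+c^2)$ for every monotone bias function (Theorem 3). Tying the knobs together in advance can raise the cost $c$ to $c^k$.
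- We prove that the square is necessary, even if the smoothness dimension and the best cost-to-bias exponent are known (Corollary 5). At the level of exponents, uniform adaptation to the knobs is therefore free exactly when $N\ge c$.
- We show that ranks are polynomially weaker than values once there are two knobs. We also settle the uniform rates for noisy cardinal evaluations and for shortlists (Propositions 6 and 7).

## 2 Problem setting

The target is $f:\mathcal X\to\mathbb R$, with maximum $f^\star$. There are $k\ge1$ knobs. The fidelity space is $Z=[1,\infty)^k$, and fidelity $z$ costs $\lambda(z)=z_1\cdots z_k$. For vectors, $\le$, $\vee$ and $\wedge$ denote the coordinatewise order, maximum and minimum, and $|u|=\sum_iu_i$.

An *instance* consists of $f$ and approximations $f_z:\mathcal X\to\mathbb R$ for $z\in Z$. We call $\zeta$ a *bias function* if there are strictly increasing maps $g_z:\mathbb R\to\mathbb R$ with
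$$\|f-g_z\circ f_z\|_\infty\le\zeta(z)\qquad\text{for all }z\in Z.$$
In the **ordinal model** of Fiegel et al. (2020), the $g_z$ are arbitrary and unknown. In the **cardinal model** of Sen et al. (2018), they are the identity. In both models,
$$f_z(x)\ge f_z(y)\quad\Longrightarrow\quad f(x)\ge f(y)-2\zeta(z).\tag{1}$$

A policy receives $\Lambda$, chooses pairs $(x_t,z_t)$ sequentially and possibly at random, and observes $f_{z_t}(x_t)$. It must keep $\sum_t\lambda(z_t)\le\Lambda$ whatever the answers. It then outputs $x_\Lambda$, with simple regret $r_\Lambda=\mathbb E[f^\star-f(x_\Lambda)]$.

**Problem setting remarks.** A cost $\prod_iz_i^{\gamma_i}$ with $\gamma_i>0$ reduces to ours by a change of variables. As in Fiegel et al. (2020), the target itself cannot be evaluated and only evaluations are charged. We treat $k$ as fixed, and $\tilde O$ hides a power of a logarithm that may depend on $k$.

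## 3 Assumptions

**Hierarchical partitioning.** The learner is given a tree of nonempty cells with root $\mathcal X$. Each cell is partitioned into $K\ge2$ children and contains a fixed representative point.

**Assumption 1 (target function).** There are $\nu>0$, $\rho\in(0,1)$, $d\ge0$, $C>1$ and a maximizer $x^\star$ such that, for every $h\ge0$:

- $f\ge f^\star-\nu\rho^h$ on the cell $P^\star_h$ of depth $h$ that contains $x^\star$;
- at most $C\rho^{-dh}$ cells $P$ of depth $h$ are *near-optimal*, meaning that $\sup_Pf\ge f^\star-3\nu\rho^h$.

**Assumption 2 (fidelities).** There are $A>0$ and $s\in(0,\infty)^k$ such that $\zeta=A\zeta_s$ is a bias function, where $\zeta_s(z)=\max_iz_i^{-1/s_i}$.

A bound of the form $\sum_iA_iz_i^{-\alpha_i}$ is equivalent to this one, with $s_i=1/\alpha_i$. Observe that
$$\zeta_s(z)\le\varepsilon\iff z_i\ge\varepsilon^{-s_i}\text{ for all }i,\qquad\text{and hence}\qquad\zeta_s(z)\ge\lambda(z)^{-1/|s|}.\tag{2}$$
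An oracle that knows $s$ therefore buys accuracy $\varepsilon$ at cost $c\approx\varepsilon^{-|s|}$. It needs $N=\tilde O(\varepsilon^{-d})$ evaluations, so the *oracle rate* is $1/(d+|s|)$.

We call $\theta=(d,s)\in\Theta_{\rm all}=[0,\infty)\times(0,\infty)^k$ a *type* of the instance, and $(\nu,\rho,C,A)$ its *constants*.

**Definition (attainable rates).** Let $\Theta\subseteq\Theta_{\rm all}$ be nonempty and let $\tau:\Theta\to(0,\infty)$. A policy attains $\tau$ **pointwise** if $r_\Lambda=O(\Lambda^{-t})$ for every $\theta\in\Theta$, every $t<\tau(\theta)$ and every instance of type $\theta$. It attains $\tau$ **uniformly** if, in addition, these bounds depend on the instance only through its type and constants.

The policy may depend on $\Theta$ and $\tau$. It knows neither the type nor the constants of the instance.

## 4 Lower bound

For types $\theta=(d,s)$ and $\theta'=(d',s')$, consider one *search* condition and two *join* conditions:
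$$\tau(\theta)\,(d+|s|)\le1,\tag{S}$$
$$\big|\,\tau(\theta)s\vee\tau(\theta')s'\,\big|\le1,\tag{J}$$
$$\min\{\tau(\theta),\tau(\theta')\}\;|s\vee s'|\le1.\tag{J$'$}$$
Condition (J) implies (J′). When $k=1$, both follow from (S).

**Theorem 1 (lower bounds on the simple regret).** Let $\mathcal X=[0,1)$ with its regular $K$-adic partitioning. If a policy attains $\tau$, then (S) holds for every $\theta\in\Theta$, together with the following condition on pairs of types in $\Theta$.

| | Uniformly | Pointwise |
|---|---|---|
| **Ordinal model** | (J) for all pairs | (J) for all pairs with $d+d'>0$ |
| **Cardinal model** | (J′) for all pairs | no further condition |

**Ideas of the proof.** The proof is in Appendix A. To reach its rate, type $\theta$ can rely only on fidelities with $z_i\gtrsim\Lambda^{\tau(\theta)s_i}$ for all $i$. If (J) fails, no affordable fidelity is reliable for both types. We let the fidelities reliable for $\theta$ point to one maximizer, and those reliable for $\theta'$ point to another. The learner sees the disagreement and cannot resolve it.

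With values, both explanations must assign the same size to the disagreement, which gives the weaker condition (J′). With ranks, each explanation may use its own scale. This freedom also lets us nest infinitely many disagreements inside one instance.

**Link with the upper bounds.** Theorem 4 shows that the conditions are sufficient in all four cases.

## 5 Algorithm

**Cell evaluations and openings.** The value of a cell at fidelity $z$ is the value of $f_z$ at its representative. Opening a cell at fidelity $z$ means evaluating its $K$ children at $z$. All ties are broken by a fixed rule.

**Trusted sets.** For an integer $b\ge1$, let
$$G_b=\{z\in\{1,2,4,\dots\}^k:\lambda(z)\le2^b\},\qquad\Gamma_b=4K(b+1)^{2k+2}\,2^b.$$
A nonempty set $T\subseteq G_b$ is a *trusted set* if $z\vee z'\in G_b$ for all $z,z'\in T$. The default choice has no parameter:
$$T_b^\star=\{z\in G_b:\ \lambda(z)/\min_iz_i\le2^{b/2}\}.$$

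> **Algorithm 1: Duelo**
>
> **Init.** Take the largest $b\ge1$ with $\Gamma_b\le\Lambda$. If there is none, output any point. Take a trusted set $T$, by default $T^\star_b$.
>
> **Exploration.** Separately for each $z\in G_b$, with $n=b^22^b/\lambda(z)$ and using only fidelity $z$:
> 1. Open the root.
> 2. For $h=1,\dots,n-1$, open the $\lfloor n/(h+1)\rfloor$ best evaluated cells of depth $h$, or all of them if there are fewer.
> 3. Let the candidate $x_z$ be the best evaluated representative.
>
> **Cross-validation.** Let $X_b=\{x_z:z\in G_b\}$. Evaluate every point of $X_b$ at every fidelity of $G_b$. Define the *rivals* of $z$ by
> $$R_z=\{y\in X_b:\ f_w(y)\ge f_w(x_z)\text{ for some }w\in G_b\text{ with }w\ge z\}.$$
>
> **Output** $x_{\hat z}$, where $\hat z\in T$ minimizes $\#R_z$.

We call the exploration and cross-validation together *stage $b$*.

**Duelo explanations.** Exploration finds a good candidate, because it tries the right fidelity along with all the others. The difficulty is to recognize that candidate. Kometo uses a single judge, but a fidelity that refines all fidelities of cost $c$ costs $c^k$. Duelo only needs each *pair* of trusted fidelities to share a judge, and such a judge costs at most $c^2$.

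Many of these judges are unreliable, so the winner of an ordinary tournament could be poor. Counting rivals avoids this problem. Whichever $z\in T$ is accurate, the output is linked to $x_z$ by two comparisons, both made at fidelities that refine $z$.

## 6 Theoretical guarantees

The upper bounds hold for every hierarchical partitioning. Proofs are in Appendix B.

**Proposition 2 (budget use).** Stage $b$ costs at most $\Gamma_b$, and $T_b^\star$ is a trusted set. The value of $b$ chosen by Duelo satisfies $2^b\ge\Lambda/\big(8K(\log_2\Lambda)^{2k+2}\big)$.

The first guarantee does not need Assumption 2.

**Theorem 3 (any monotone bias).** In the ordinal model, let Assumption 1 hold and let $\zeta$ be a non-increasing bias function. Let $H\ge1$ be an integer and put $N=HC\rho^{-dH}$. If some $z\in T$ has $\zeta(z)\le\nu\rho^H$ and $N\lambda(z)\le b^22^b$, then Duelo satisfies
$$r_\Lambda\le7\nu\rho^H.$$
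In particular, suppose that some fidelity in $Z$ of cost $c$ has $\zeta\le\nu\rho^H$. With the default trusted set, the bound holds as soon as
$$2^b\ge4^k\max\{Nc,\ c^2\}.$$

**Theorem 4 (upper bounds on the simple regret).** In each of the four cases of Theorem 1, every $\tau$ that satisfies the stated conditions is attained by a deterministic policy. In the two uniform cases, $r_\Lambda=\tilde O(\Lambda^{-\tau(\theta)})$. In the uniform ordinal case, the policy is Duelo with a suitable trusted set.

From now on, optimality statements refer to the partitioning of Theorem 1.

**Corollary 5 (optimal rates).**

**(a)** With the default trusted set, Duelo has $r_\Lambda=\tilde O(\Lambda^{-\tau^\star(\theta)})$ for every $\theta\in\Theta_{\rm all}$, uniformly over instances with given constants, where
$$\tau^\star(d,s)=\frac1{\max\{\,d+|s|,\ 2(|s|-\min_is_i)\,\}}.$$

**(b)** Let $k\ge2$, and fix $d\ge0$ and $\sigma>0$. On $\Theta_{d,\sigma}=\{(d,s):|s|=\sigma\}$, the largest constant rate attainable uniformly is, in both models,
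$$\frac1{\max\{d+\sigma,\ 2\sigma\}}.$$
If $d>0$, this is also the largest constant rate attainable pointwise in the ordinal model.

**(c)** In the ordinal model, let $\tau$ be attainable pointwise on $\Theta_{\rm all}$, with $\tau(d,s)\ge1/\max\{d+|s|,2|s|\}$ everywhere. Then $\tau\le\tau^\star$. In particular, $\tau^\star$ cannot be raised at one type without being lowered at another.

For $k=1$, the rate $\tau^\star$ is that of Kometo, with $s=1/\alpha$.

## 7 Examples

We report no experiments. The following comparisons are computed from the theorems.

**Tying the knobs.** One can run Kometo along a fixed curve $z=(c^{a_1},\dots,c^{a_k})$, with $a_i>0$ and $|a|=1$. Its guarantee is then $1/\tau=d+\max_is_i/a_i$. For every $a$, the supremum of this quantity over $\Theta_{d,\sigma}$ is at least $d+k\sigma$, whereas Duelo achieves $\max\{d+\sigma,2\sigma\}$.

The table lists $1/\tau$, the exponent of $1/\varepsilon$ in the budget that guarantees regret $\varepsilon$.

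| $d$ | $s$ | Oracle | Kometo, $a_i=1/k$ | Default Duelo |
|---|---|---|---|---|
| 1 | $(3,1)$ | 5 | 7 | 6 |
| 2 | $(3,1)$ | 6 | 8 | 6 |
| 0 | $(6,1,1,1,1)$ | 10 | 30 | 18 |
| 0 | $(2,2,2,2,2)$ | 10 | 10 | 16 |

In the last row, the fixed curve happens to be the right one. Duelo can also use such a guess: the rate $1/\max\{d+|s|,\max_is_i/a_i\}$ satisfies (S) and (J), and it is never below that of tied Kometo.

**Ranks against values.** Take $d=d'=0$, $s=(1,1)$ and $s'=(1,3)$. The oracle rates $1/2$ and $1/4$ satisfy (J′), so values allow both uniformly. With ranks, keeping the rate $1/2$ for the first type forces a uniform rate of at most $1/6$ for the second.

**Fixed instances.** In the ordinal model with $k\ge2$, the oracle rate is attainable pointwise on $\Theta_{d,\sigma}$ exactly when $d=0$ or $d\ge\sigma$. For large $d$, the search is so expensive that it pays for the judges. For $d=0$, the depth in the tree measures the gap to the optimum, and so supplies the scale that ranks lack.

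## 8 Discussion

The two propositions below are proved in Appendix C.

**Stochastic settings.** Fiegel et al. (2020) suggest handling noise by repeating evaluations more often at higher fidelities. The right number of repetitions depends on the unknown bias, so it acts as one more knob.

**Proposition 6 (noise).** In the cardinal model, add independent standard Gaussian noise to every answer. Then $\tau$ is attainable uniformly if and only if (S) and (J′) hold with each $s$ replaced by $(2,s_1,\dots,s_k)$. In particular, for $k=1$, the optimal rate $1/(d+2+s)$ is attainable with both $d$ and $s$ unknown.

**Access to the target.** A learner that can afford $L$ final experiments on the true target may return a shortlist instead of a point.

**Proposition 7 (shortlists).** Fix $L\ge1$, and let the policy return at most $L$ points and be judged on the best one. In the ordinal model, $\tau$ is attainable uniformly if and only if (S) holds and any $L+1$ types in $\Theta$ include two that satisfy (J).

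For probability vectors, $|p\vee q|$ is one plus their total variation distance. The best constant rate on $\Theta_{d,\sigma}$ is therefore $1/\max\{d+\sigma,(1+\delta)\sigma\}$, where $\delta$ is the largest minimum distance among $L+1$ probability vectors on $k$ letters. We have $\delta=1$ when $L<k$, so fewer than $k$ final experiments do not improve this rate. For $k\ge2$ and $d=0$, no fixed $L$ restores the oracle rate.

**What remains open.** We determine the powers of $\Lambda$ but not the logarithmic factors. We also assume only a bound on the size of the errors. If the errors decompose across knobs, extrapolation methods such as multi-index Monte Carlo (Haji-Ali et al., 2016) become available, and our lower bounds do not cover that smaller class.

## A Proof of Theorem 1

We write points of $[0,1)$ in base $K$, so that a cell of depth $h$ is specified by its first $h$ digits.

### A.1 The search condition

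It suffices to treat pointwise attainment in the cardinal model, which is the weakest of the four requirements. We truncate the target at the bias level, as Fiegel et al. (2020) do. We then pass to a fixed instance with Fatou's lemma, a standard device (Antos and Lugosi, 1998).

Fix $\theta=(d,s)$ and set $h_0=0$.

- If $d>0$, let $\rho=K^{-1/d}$ and $h_n=n!$ for $n\ge1$.
- If $d=0$, let $\rho=1/4$ and $h_n=pn$ for an integer $p\ge1$. Here $p=1$ suffices, and larger $p$ is used in Appendix C.

Put $\varepsilon_n=\rho^{h_{n+1}}$. For $a\in[0,1)$, let $Q_n$ be the cell of depth $h_n$ containing $a$, and define
$$f=-\varepsilon_n\text{ on }Q_n\setminus Q_{n+1},\qquad f(a)=0,\qquad f_z=\min\{f,-\zeta_s(z)\}.$$
Since $f\le0$, Assumption 2 holds with $A=1$.

If $h_n\le h<h_{n+1}$, then $f\ge-\varepsilon_n\ge-\rho^h$ on the cell of depth $h$ containing $a$. For $d>0$, there are only $K^h=\rho^{-dh}$ cells of depth $h$. For $d=0$, the inequality $\varepsilon_n\le3\rho^h$ forces $h_n\ge h-p$, so at most $K^p$ cells of depth $h$ are near-optimal. The instance thus has type $\theta$, with constants independent of $a$.

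Let $M_n=K^{h_{n+1}-h_n}\ge2$ and $\Lambda_n=M_n\varepsilon_n^{-|s|}/4$. Draw $a$ uniformly and condition on $Q_n$. Then $Q_{n+1}$ is uniform among $M_n$ subcells.

Consider a *reference run* of the policy, with budget $\Lambda_n$ and answers $\min\{f_z,-\varepsilon_n\}$. These answers depend only on $Q_n$. They differ from the true ones only when $x\in Q_{n+1}$ and $\zeta_s(z)<\varepsilon_n$.

By (2), the reference run makes at most $M_n/4$ queries with $\zeta_s(z)<\varepsilon_n$. With probability at least $1-1/4-1/M_n\ge1/4$, neither these queries nor its output lie in $Q_{n+1}$. On that event, the true run with the same random seed is identical and loses at least $\varepsilon_n$.

Let $q_n(a)$ be the probability that the true run outputs a point outside $Q_{n+1}$. By (2), it depends on finitely many digits of $a$, and we have shown that $\mathbb E\,q_n(a)\ge1/4$. The reverse Fatou lemma gives an $a$ with $\limsup_nq_n(a)\ge1/4$. For this instance, $r_{\Lambda_n}\ge\varepsilon_n/5$ infinitely often.

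Finally, $M_n=\varepsilon_n^{-d+o(1)}$, so $\varepsilon_n=\Lambda_n^{-1/(d+|s|)+o(1)}$. This proves (S).

### A.2 Instances with a single peak

Let $\ell(x,y)\in\{1,2,\dots,\infty\}$ be the first position at which the digits of $x$ and $y$ differ. A *profile* is a strictly decreasing sequence $\psi(1)>\psi(2)>\cdots$ tending to $\psi(\infty)=0$.

Given a profile $\psi$, a peak $a$ and apparent peaks $(y_z)_{z\in Z}$, define
$$f(x)=-\psi(\ell(x,a)),\qquad f_z(x)=-2^{-\ell(x,y_z)}.\tag{3}$$
The answers depend on neither $\psi$ nor $a$.

**Lemma 8.** In the ordinal model, $z\mapsto\psi(\ell(a,y_z))$ is a bias function for (3). Moreover, Assumption 1 holds with $\nu=1$ and $C=K$ in each of these cases:

1. $\psi(m)=\rho^m$ for all $m$, $\rho\le1/4$, and $d\ge0$ is arbitrary;
2. $\psi(m)\le\rho^m$ for all $m$, and $\rho^{-d}\ge K$.

*Proof.* Linear interpolation gives a strictly increasing $g:\mathbb R\to\mathbb R$ with $g(-2^{-m})=-\psi(m)$ and $g(0)=0$. If $\ell(x,a)<\ell(a,y_z)$, then $\ell(x,y_z)=\ell(x,a)$, so $g(f_z(x))=f(x)$. Otherwise, both $g(f_z(x))$ and $f(x)$ lie in $[-\psi(\ell(a,y_z)),0]$. This proves the first claim.

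On the cell of depth $h$ containing $a$, we have $\ell(x,a)>h$ and so $f\ge-\rho^h$. In case 1, for $h\ge1$, we have $f\le-\rho^{h-1}\le-4\rho^h$ outside the cell of depth $h-1$ containing $a$. At most $K$ cells of depth $h$ are then near-optimal. In case 2, there are only $K^h\le\rho^{-dh}$ cells of depth $h$. ∎

### A.3 The uniform join conditions

Suppose (J) fails for the types $\theta_j=(d_j,s^j)$, $j\in\{0,1\}$. Choose $0<t_j<\tau(\theta_j)$ with $|t_0s^0\vee t_1s^1|>1$. Choose $\eta\in(0,1)$ so small that $\rho_j:=\eta^{t_j}\le1/4$ for both $j$. For $\Lambda>1$, put
$$U_j(\Lambda)=\{z:\zeta_{s^j}(z)\le\Lambda^{-t_j}\},\qquad\iota_\Lambda(z)=\mathbf 1\{z\in U_1(\Lambda)\}.$$
By (2), every fidelity in $U_0(\Lambda)\cap U_1(\Lambda)$ costs at least $\Lambda^{|t_0s^0\vee t_1s^1|}>\Lambda$. The definitions also give, for either $j$,
$$z\notin U_0(\Lambda)\cap U_1(\Lambda)\ \text{ and }\ \iota_\Lambda(z)\ne j\quad\Longrightarrow\quad\zeta_{s^j}(z)>\Lambda^{-t_j}.\tag{4}$$

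Fix $h\ge1$, and let $\Lambda=\eta^{-h}$ and $a_j=jK^{-h}$. Instance $j$ is (3) with profile $\psi(m)=\rho_j^m$, peak $a_j$ and
$$y_z=\begin{cases}a_j&\text{if }z\in U_0(\Lambda)\cap U_1(\Lambda),\\a_{\iota_\Lambda(z)}&\text{otherwise.}\end{cases}$$
The bias vanishes where $y_z=a_j$. Elsewhere it is at most $\rho_j^h=\Lambda^{-t_j}<\zeta_{s^j}(z)$, by Lemma 8 and (4). Instance $j$ therefore has type $\theta_j$ with constants $(1,\rho_j,K,1)$, which do not depend on $h$.

The two instances answer every affordable query identically. So, for some $j$, the $h$-th digit of the output differs from $j$ with probability at least $1/2$. On instance $j$ we then have $r_\Lambda\ge\Lambda^{-t_j}/2$. One value of $j$ occurs for infinitely many $h$, which rules out uniform attainment in the ordinal model.

If (J′) fails, we can take $t_0=t_1$. The two profiles then coincide, and we replace the approximations in (3) by $f_z(x)=-\psi(\ell(x,y_z))$. Both instances are now cardinal, and the same argument applies.

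### A.4 The join condition on a fixed instance

Suppose (J) fails for a pair with $d_0+d_1>0$, say $d_1>0$. Keep the notation of A.3, and decrease $\eta$ so that $\rho_1^{-d_1}\ge K$. Choose an integer $\gamma\ge3$ with $(\gamma-1)t_j|s^j|\ge1$ for both $j$.

For $n\ge1$, let $h_n=\gamma^n$ and $\Lambda_n=\eta^{-h_n}$, and let $\Lambda_0=0$. *Zone $n$* is the set of $z$ with $\Lambda_{n-1}<\lambda(z)\le\Lambda_n$. By (2), every $z$ in zone $n$ satisfies
$$\zeta_{s^j}(z)\ge\Lambda_n^{-1/|s^j|}\ge\rho_j^{(\gamma-1)h_n}\qquad(j=0,1).\tag{5}$$

**The answers.** We define bits $j_1,j_2,\dots$ inductively. Given $j_1,\dots,j_{n-1}$, set
$$y_z=\sum_{m<n}j_mK^{-h_m}+\iota_{\Lambda_n}(z)K^{-h_n}\qquad\text{for }z\text{ in zone }n.$$
Together with the earlier zones, this fixes through (3) every answer available with budget $\Lambda_n$. It therefore fixes the law of $x_{\Lambda_n}$. Choose $j_n\in\{0,1\}$ so that digit $h_n$ of $x_{\Lambda_n}$ differs from $j_n$ with probability at least $1/2$.

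Let the peak be $a=\sum_nj_nK^{-h_n}$. Whatever profile we now choose,
$$r_{\Lambda_n}\ge\psi(h_n)/2\qquad\text{for all }n.\tag{6}$$

**The bias.** Fix $j\in\{0,1\}$, a profile with $\psi(m)\le\rho_j^m$ for all $m$, and $z$ in zone $n$.

- If $\iota_{\Lambda_n}(z)=j_n$, then $\ell(a,y_z)\ge\gamma h_n$. By (5), the bias is at most $\zeta_{s^j}(z)$.
- If $\iota_{\Lambda_n}(z)\ne j_n$ and $j_n=j$, the bias is at most $\psi(h_n)\le\Lambda_n^{-t_j}$. This is less than $\zeta_{s^j}(z)$ by (4), which applies because $\lambda(z)\le\Lambda_n$.

Only the zones with $j_n\ne j$ remain to be checked. In them, the bias is at most $\psi(h_n)$.

**Case 1: only finitely many $j_n$ equal 1.** Take $j=0$ and $\psi(m)=\rho_0^m$. Finitely many zones remain. On them, the bias is at most 1, and $\zeta_{s^0}$ is bounded away from zero by (5). So Assumption 2 holds with some finite $A$. By case 1 of Lemma 8, the instance has type $\theta_0$. By (6), $r_{\Lambda_n}\ge\Lambda_n^{-t_0}/2$ for all $n$.

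**Case 2: infinitely many $j_n$ equal 1.** Take $j=1$. Let $\varphi$ be the piecewise linear interpolation of
$$\varphi(0)=0,\qquad\varphi(h_n)=\begin{cases}h_n&\text{if }j_n=1,\\(\gamma-1)h_n&\text{if }j_n=0.\end{cases}$$
This function is strictly increasing, because $(\gamma-1)h_n<h_{n+1}$, and it satisfies $\varphi(m)\ge m$. Take $\psi(m)=\rho_1^{\varphi(m)}$.

In the remaining zones, $\psi(h_n)\le\zeta_{s^1}(z)$ by (5), so Assumption 2 holds with $A=1$. By case 2 of Lemma 8, the instance has type $\theta_1$. By (6), $r_{\Lambda_n}\ge\Lambda_n^{-t_1}/2$ whenever $j_n=1$.

Since $t_j<\tau(\theta_j)$, both cases contradict pointwise attainment. This completes the proof of Theorem 1. ∎

## B Upper bounds

### B.1 Proof of Proposition 2

We have $\#G_b\le(b+1)^k$. The exploration at $z$ makes at most $n(1+\ln n)\le3bn$ openings, so it costs at most $3Kb^32^b$. Cross-validation costs at most $(b+1)^{2k}2^b$. The total is at most $\Gamma_b$. The bound on $2^b$ follows from $\Gamma_{b+1}>\Lambda$ and $b+2\le\log_2\Lambda$.

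The set $T_b^\star$ contains $(1,\dots,1)$. Let $z,z'\in T_b^\star$ have coordinatewise binary logarithms $u,v$, and assume without loss of generality that $\min u\ge\min v$. If $v\le u$, then $z\vee z'=z\in G_b$.

Otherwise, $k\ge2$ and $v_i>u_i$ for some $i$. Coordinate $i$ of $u\wedge v$ is then at least $\min u$, and every other coordinate is at least $\min v\ge0$. Hence
$$|u\vee v|=|u|+|v|-|u\wedge v|\le(|u|-\min u)+(|v|-\min v)\le b.\qquad∎$$

### B.2 Proof of Theorem 3

The first lemma is the SequOOL argument with a bias term.

**Lemma 9.** Let Assumption 1 hold. Let $z\in G_b$ and an integer $H\ge1$ satisfy $\zeta(z)\le\nu\rho^H$ and $HC\rho^{-dH}\lambda(z)\le b^22^b$. Then, for $1\le h\le H$, the exploration at $z$ evaluates $P_h^\star$, and at most $C\rho^{-dh}$ cells of depth $h$ have a value at least that of $P_h^\star$. Moreover, $f^\star-f(x_z)\le3\nu\rho^H$.

*Proof.* Let $h\le H$. By (1), a point whose value at $z$ is at least that of $P_h^\star$ has
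$$f\ge f^\star-\nu\rho^h-2\zeta(z)\ge f^\star-3\nu\rho^h.$$
A cell of depth $h$ with such a representative is near-optimal, which gives the count.

Opening the root evaluates $P_1^\star$. The hypothesis gives $H\le n$, and $\lfloor n/(h+1)\rfloor\ge\lfloor C\rho^{-dh}\rfloor$ for $h<H$. So, if $P_h^\star$ is evaluated and $h<H$, it is opened. By induction, $P_H^\star$ is evaluated. The display with $h=H$ then applies to $x_z$. ∎

**Lemma 10 (fewest rivals).** Let $\zeta$ be a non-increasing bias function. If $z,\hat z\in G_b$ satisfy $z\vee\hat z\in G_b$ and $\#R_{\hat z}\le\#R_z$, then
$$f(x_{\hat z})\ge f(x_z)-4\zeta(z).$$

*Proof.* Put $w=z\vee\hat z$. Suppose that every $y\in R_z$ has $f_w(y)>f_w(x_{\hat z})$. Since $w\ge\hat z$, this gives $R_z\subseteq R_{\hat z}\setminus\{x_{\hat z}\}$. But $x_{\hat z}\in R_{\hat z}$, so $\#R_z<\#R_{\hat z}$, a contradiction.

Thus some $y\in R_z$ has $f_w(x_{\hat z})\ge f_w(y)$. By the definition of $R_z$, some $w'\ge z$ has $f_{w'}(y)\ge f_{w'}(x_z)$. Both $\zeta(w)$ and $\zeta(w')$ are at most $\zeta(z)$, and we apply (1) twice. ∎

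Lemmas 9 and 10 give the first claim of Theorem 3. For the second, round each coordinate of the given fidelity up to a power of two. This does not increase $\zeta$. The new cost is at most $2^kc\le2^{b/2}$, so the rounded fidelity lies in $T_b^\star$. Also $N2^kc\le2^b$, so the first claim applies. ∎

### B.3 Proof of Theorem 4, uniform cases

For $u\in(0,\infty)^k$, write $z_b(u)=(2^{\lfloor bu_i\rfloor})_{i\le k}$. Then $z_b(u)\vee z_b(v)=z_b(u\vee v)$, and $z_b(u)\in G_b$ whenever $|u|\le1$.

All our policies use a stage $b$ with $2^b\ge\Lambda/\mathrm{polylog}\,\Lambda$. It therefore suffices to bound the regret in terms of $2^b$. Small budgets are covered by $r_\Lambda\le\nu$.

**Lemma 11.** Consider an instance of type $(d,s)$, and let $0<t\le1/(d+|s|)$. Put $z=z_b(ts)\in G_b$ and $A'=2^{1/\min_is_i}A$. Then $\zeta(w)\le A'2^{-tb}$ for all $w\ge z$. Moreover,
$$f^\star-f(x_z)\le(3A'/\rho)\,2^{-tb}$$
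for all $b$ beyond a threshold that depends only on $t$, the type and the constants.

*Proof.* The first claim follows from $z_i\ge2^{bts_i-1}$. Let $H$ be the largest integer with $\nu\rho^H\ge A'2^{-tb}$. For large $b$, we have $1\le H=O(b)$ and
$$HC\rho^{-dH}\lambda(z)\le HC(\nu/A')^d\,2^{bt(d+|s|)}\le b^22^b.$$
Lemma 9 applies, and $\nu\rho^H<A'2^{-tb}/\rho$. ∎

Below we write $z_\theta=z_b(\tau(\theta)s)$. This fidelity lies in $G_b$ by (S).

**Ordinal model.** By (J), $T=\{z_\theta:\theta\in\Theta\}$ is a trusted set. On an instance of type $\theta$, Lemmas 10 and 11 bound the regret of Duelo by $(4+3/\rho)A'2^{-\tau(\theta)b}$ for large $b$.

**Cardinal model.** Run stage $b$. Call $\theta=(d,s)\in\Theta$ *consistent* if
$$|f_w(y)-f_{z_\theta}(y)|\le b\,2^{-tb}$$
for all $t\in(0,\tau(\theta)]$, all $w\in G_b$ with $w\ge z_b(ts)$, and all $y\in X_b$.

Among the consistent types, choose $\hat\theta=(\hat d,\hat s)$ maximizing the integer $\min\{\lfloor b\tau(\hat\theta)\rfloor,b^2\}$. Output a maximizer of $f_{z_{\hat\theta}}$ on $X_b$. If no type is consistent, output any point.

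Let the instance have type $\theta$, and let $b\ge\max\{2A',\tau(\theta)\}$. By Lemma 11, $\theta$ is consistent. Hence
$$t:=\min\{\tau(\theta),\tau(\hat\theta)\}\ge\tau(\theta)-1/b.$$
By (J′), $w=z_b(ts)\vee z_b(t\hat s)$ lies in $G_b$. The consistency of $\hat\theta$ and the bias bound at $w$ give, for all $y\in X_b$,
$$|f_{z_{\hat\theta}}(y)-f(y)|\le(b+A')2^{-tb}\le2(b+A')2^{-\tau(\theta)b}.$$
The output loses at most twice this amount compared with $x_{z_\theta}$. By Lemma 11, its regret is $O(b\,2^{-\tau(\theta)b})$. ∎

### B.4 Proof of Theorem 4, pointwise cases

Let the *verdict* $v_b$ be the point of $X_b$ with the largest value at the fidelity $(2^{b^2},\dots,2^{b^2})$. The bias of that fidelity is $2^{-\Omega(b^2)}$. By (1) and Lemma 11, on any instance of type $(d,s)$,
$$f^\star-f(v_b)=O(2^{-tb})\qquad\text{for all }0<t\le1/(d+|s|).\tag{7}$$
The verdict is unaffordable at stage $b$, but the verdicts of much earlier stages are affordable. We use them to decide which selection rules to believe.

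A *filter* $F$ is a deterministic rule that, after stage $b$, spends at most $\Gamma_b$ more and returns a set $F(b)\subseteq X_b$. It is *sound* on an instance if $v_b\in F(b)$ for all large $b$.

**Lemma 12.** For any sequence of filters $F_1,F_2,\dots$, there is a procedure that, given $b$, spends at most $(b+1)(b+2)\Gamma_b$ and returns a point $y_b\in X_b$ with the following property. On every instance, and for every $F_i$ that is sound on it, $y_b\in F_i(b)$ for all large $b$.

*Proof.* Run stage $b$ and every stage $m\le\sqrt{b/k}$. After each one, run the filters $F_1,\dots,F_b$. For each $m\le\sqrt{b/k}$, also compute $v_m$, at a cost of at most $(m+1)^k2^{km^2}\le\Gamma_b$. This respects the stated budget.

Give $F_i$ the score
$$i+\#\{m\le\sqrt{b/k}:\ v_m\notin F_i(m)\}.$$
Sort $F_1,\dots,F_b$ by increasing score. Take the longest initial segment whose sets at stage $b$ have a common point in $X_b$, and let $y_b$ be such a point.

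Suppose $F_i$ is sound. Its score is bounded by some $D$ independent of $b$, so only filters of index at most $D$ can precede it. Among these finitely many filters, each unsound one has a score tending to infinity, and each sound one eventually contains $v_b$.

For large $b$, the point $v_b$ therefore belongs to $F_i(b)$ and to the sets of all its predecessors. The selected segment then includes $F_i$. ∎

We use two countable families of filters. For both, the following rational approximation is needed. Given an instance of type $(d,s)$ and a rational $0<t<1/(d+|s|)$, choose a rational vector $s'\ge s$ and a rational $t'>t$ with $t'(d+|s'|)\le1$. The instance also has type $(d,s')$. With $u=t's'$ and $z=z_b(u)$, Lemma 11 and (7) give
$$\max\{\zeta(z),\ f^\star-f(x_z),\ f^\star-f(v_b)\}=O(2^{-t'b}).\tag{8}$$

**Cardinal model.** For each positive rational vector $u$ with $|u|\le1$ and each rational $t>0$, take the filter
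$$F(b)=\{y\in X_b:\ f_z(y)\ge f_z(x_z)-2^{-tb}\},\qquad z=z_b(u).$$
For the pair $(u,t)$ chosen above, (8) shows that this filter is sound and that all its members have regret $O(2^{-tb})$. The output $y_b$ of Lemma 12 therefore attains the oracle rate pointwise on all of $\Theta_{\rm all}$.

**Ordinal model, types with $d=0$.** Index the filters by $u$ as before, a rational $q>0$ and an integer $p\ge1$. Put $z=z_b(u)$ and $h=\lfloor qb\rfloor$. If $pK^p>b$, or if the exploration at $z$ evaluated no cell of depth $h$, let $F(b)=X_b$.

Otherwise, take the $p$ best cells of depth $h$ evaluated in that exploration, or all of them if there are fewer. Evaluate at $z$ all their descendants of depth $h+p$, at a cost of at most $b2^b$. Let $\xi$ be the $p$-th largest of these values, and set
$$F(b)=\{y\in X_b:\ f_z(y)\ge\xi\}.$$

Consider an instance of type $(0,s)$, with $t,t',u$ as in (8). Choose $p>C$, and choose $q$ with $t<q\log_2(1/\rho)<t'$. Then $\rho^h=O(2^{-tb})$ and $2^{-t'b}=o(\rho^h)$. For large $b$, Lemma 9 applies with $H=h$ and shows that $P_h^\star$ is among the selected cells.

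The $K^p\ge p$ descendants of $P_h^\star$ all have $f\ge f^\star-\nu\rho^h$. On the other hand, since $p>C$, one of the $p$ best descendants is not near-optimal at depth $h+p$. These two facts give
$$f^\star-\nu\rho^h-\zeta(z)\ \le\ g_z(\xi)\ \le\ f^\star-3\nu\rho^{h+p}+\zeta(z).$$
By (8), $g_z(f_z(v_b))\ge f^\star-o(\rho^h)$, so the right inequality makes the filter sound. By the left inequality, its members have regret at most $\nu\rho^h+2\zeta(z)=O(2^{-tb})$.

Thus the output $y_b$ of Lemma 12 has regret $O(2^{-tb})$ for every $t<1/|s|$, on every instance of type $(0,s)$.

**Ordinal model, general families.** If every type in $\Theta$ has $d=0$, output this $y_b$. Otherwise, $T=\{z_\theta:\theta\in\Theta,\ d>0\}$ is a trusted set by (J). Let $x$ be the point that Duelo selects at stage $b$ with this $T$.

Output $x$ if some $z\in T$ satisfies $f_w(x)\ge f_w(y_b)$ for all $w\in G_b$ with $w\ge z$. Otherwise, output $y_b$. Both points lie in $X_b$, so no further evaluation is needed.

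Let the instance have type $\theta=(d,s)\in\Theta$.

- Suppose $d>0$. Then $x$ has regret $O(2^{-\tau(\theta)b})$ by B.3. If we output $y_b$, some $w\ge z_\theta$ prefers $y_b$ to $x$.
- Suppose $d=0$. Then $y_b$ has the required regret, by (S). If we output $x$, let $z\in T$ be the witness. By (J), $w=z\vee z_\theta$ lies in $G_b$, and $f_w(x)\ge f_w(y_b)$.

In both cases, (1) bounds the additional loss by $2\zeta(z_\theta)=O(2^{-\tau(\theta)b})$. This completes the proof of Theorem 4. ∎

### B.5 Proof of Corollary 5

**(a)** The rate $\tau^\star$ satisfies (S). For $z=z_b(\tau^\star(\theta)s)$, the smallest coordinate corresponds to the smallest $s_i$. Therefore
$$\lambda(z)/\min_iz_i\le2^{b\tau^\star(\theta)(|s|-\min_is_i)}\le2^{b/2}.$$
So $z\in T_b^\star$, and Lemmas 10 and 11 apply.

**(b)** On $\Theta_{d,\sigma}$, the supremum of $|s\vee s'|$ is $2\sigma$. It is approached by concentrating $s$ and $s'$ on different coordinates. For a constant $\tau$, each of (J) and (J′), required for all pairs, thus says $2\sigma\tau\le1$. Apply Theorems 1 and 4.

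**(c)** Fix $\theta=(d,s)$. Let $i$ minimize $s_i$, and put $u=\tau(\theta)s$. For $\theta'=(1,s')$ with $|s'|=1$, we have $\tau(\theta')\ge1/2$, so Theorem 1 gives $|u\vee(s'/2)|\le1$. Letting $s'$ tend to the $i$-th unit vector yields $|u|-u_i\le1/2$. Together with (S), this is $\tau(\theta)\le\tau^\star(\theta)$. ∎

## C Noise and shortlists

### C.1 Proof of Proposition 6

**Sufficiency.** Run the uniform cardinal policy of B.3 with an extra knob $z_0$, the number of repetitions that are averaged. Store each average, and reuse it if the same point and extended fidelity are requested again.

At most $\Lambda$ averages are formed, each from fresh noise. By a Gaussian tail bound and a union bound, with probability at least $1-2/\Lambda$, each lies within $2\sqrt{\ln\Lambda/z_0}$ of its mean. On this event, all observed averages satisfy Assumption 2 for the vector $(2,s)$, with $A+2\sqrt{\ln\Lambda}$ in place of $A$.

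The arguments of B.3 use the bias bound only for observed values. They remain valid for large $b$ when $A'$ is bounded below and is $O(\sqrt b)$, as it is here. The regret on this event is therefore $\tilde O(\Lambda^{-\tau(\theta)})$. The complement contributes at most $2\nu/\Lambda$, and $\tau\le1/2$.

**Necessity of (S).** In A.1, take $\Lambda_n=M_n\varepsilon_n^{-2-|s|}/16$ and add noise to the reference run. Condition on $Q_n$. For a subcell $Q$, let $N_Q$ be the expected number of reference queries in $Q$ with $\zeta_s(z)<\varepsilon_n$. By (2), $\sum_QN_Q\le M_n\varepsilon_n^{-2}/16$.

When $Q_{n+1}=Q$, the Kullback–Leibler divergence from the reference run to the true run is at most $\varepsilon_n^2N_Q/2$. Its average over $a$ is therefore at most $1/32$. By the inequalities of Pinsker and Jensen, the true output lies in $Q_{n+1}$ with probability at most $1/M_n+1/8\le5/8$.

For each $n$, some instance thus has $r_{\Lambda_n}\ge3\varepsilon_n/8$, where $\varepsilon_n=\Lambda_n^{-1/(d+2+|s|)+o(1)}$.

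**Necessity of (J′).** If the condition fails, choose $0<t<\min\{\tau(\theta_0),\tau(\theta_1)\}$ with $t(2+|s^0\vee s^1|)>1$. Take the two cardinal instances of A.3 with $t_0=t_1=t$. The verification of their types used only (4), so it still holds.

Their answers differ in mean by at most $\Lambda^{-t}$, and only at fidelities costing at least $\Lambda^{t|s^0\vee s^1|}$. The divergence between the two runs is at most $\frac12\Lambda^{1-t(2+|s^0\vee s^1|)}$, which tends to zero. For large $h$, one of the two instances therefore has $r_\Lambda\ge\Lambda^{-t}/4$.

Finally, when $k=1$, the modified (J′) follows from the modified (S) for the type with the larger $s$. ∎

### C.2 Proof of Proposition 7

**Sufficiency.** Run stage $b$, and start from the set $\{z_\theta:\theta\in\Theta\}$. Repeatedly choose a remaining $\hat z$ with the fewest rivals, add $x_{\hat z}$ to the list, and delete every $z$ with $z\vee\hat z\in G_b$.

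The chosen fidelities come from types that pairwise violate (J), so there are at most $L$ of them. On an instance of type $\theta$, the fidelity $z_\theta$ is deleted by some $\hat z$ with $\#R_{\hat z}\le\#R_{z_\theta}$. By Lemmas 10 and 11, $x_{\hat z}$ has regret $O(2^{-\tau(\theta)b})$.

**Necessity.** Choose $p$ with $K^p\ge2L$. In A.1, we then have $M_n\ge2L$ for large $n$. The whole list misses $Q_{n+1}$ with probability at least $1-1/4-L/M_n\ge1/4$, which gives (S).

Suppose now that $\theta_0,\dots,\theta_L$ pairwise violate (J). Choose $0<t_j<\tau(\theta_j)$ preserving all these strict inequalities. Define $\eta$, $\rho_j$, $\Lambda=\eta^{-h}$, $U_j(\Lambda)$ and $a_j=jK^{-h}$ as in A.3, for $0\le j\le L$ and $h\ge p$.

An affordable $z$ lies in at most one $U_j(\Lambda)$. Let $y_z$ be the corresponding $a_j$, or $a_0$ if there is none. At unaffordable fidelities, let $y_z$ be the true peak.

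Since $\ell(a_i,a_j)>h-p$, Lemma 8 shows that the instance with peak $a_j$ and profile $\rho_j^m$ has type $\theta_j$, with $A=\rho_j^{-p}$. All $L+1$ instances give the same affordable answers, and their peaks lie in distinct cells of depth $h$.

For some $j$, the list therefore misses the cell of $a_j$ with probability at least $1/(L+1)$. On that instance, $r_\Lambda\ge\Lambda^{-t_j}/(L+1)$. Some $j$ occurs for infinitely many $h$, which rules out uniform attainment. ∎
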